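\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\xin}{\mathbf{x}_{\mathrm{in}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dep}{dep}

\begin{document}

\title{Differential Privacy Forces Interaction in Federated Learning: The Minimax Error after $K$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
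\maketitle

\begin{abstract}
Mohammadi et al. bounded the error of a differentially private federated algorithm that combines model compression, partial participation and local training on heterogeneous, strongly convex losses. After $K$ rounds their bound is at least of order $1/K$, however many devices take part. This paper determines the best error that any protocol can reach in this setting. We give an algorithm whose heterogeneity error is at most of order $1/K^2+1/(KM)$ with $M$ devices per round, for every condition number, and later decays exponentially. We then prove a matching lower bound for all private protocols, with no restriction on message length, local computation or the form of the updates. It holds once the dimension exceeds $K^3$ by a logarithmic factor. The two bounds agree up to absolute constants and one factor $\ln(1/\delta)$ in the noise term. Thus privacy alone, even with a very large privacy budget, imposes the round complexity known from oracle models. The same construction gives the lower bound on rounds for private convex learning that Gao et al. asked for.
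\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Differential Privacy, Round Complexity, Data Heterogeneity, Minimax Lower Bounds
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning, $N$ devices fit a common model while each keeps its own records. Device $i$ stores a dataset $\mathcal D_i$ of $n$ records, and a parameter server seeks the minimizer $\x^*\in\mathbb R^d$ of
\begin{equation}
f(\x)=\frac1N\sum_{i=1}^N f_i(\x),\qquad f_i(\x)=\frac1n\sum_{\xi\in\mathcal D_i}\ell(\x;\xi).
\end{equation}
The loss $\ell$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$. Three things limit how well $\x^*$ can be found.

\subsection{Communication Overhead}
Training lasts $K$ rounds. Only $M$ randomly chosen devices are heard in a round, and they send their updates through a compressor of relative variance $q$. Each round requires a synchronization, so one hopes that more local work, more devices or longer messages can substitute for rounds.

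\subsection{Training Variance}
The local gradients differ from the global one by $\lambda$ in root mean square. This makes a sampled update noisy, and it pulls local training away from $\x^*$. Averaging over more devices reduces the first effect but not the second.

\subsection{Local Differential Privacy}
The server is not trusted, so the uploads themselves must protect each record. A mechanism $\mathcal A$ is $(\eps,\delta)$-differentially private (DP) if
\begin{equation}
\Pr[\mathcal A(D)\in S]\le e^{\eps}\Pr[\mathcal A(D')\in S]+\delta
\end{equation}
for all events $S$ and all inputs $D,D'$ that differ in one record \cite{dr}.

\subsection{Contributions}
Our starting point is Theorem~1 of Mohammadi et al.\ \cite{src}. It concerns a version of FedPaq \cite{fedpaq} in which every upload is $(\eps,\delta)$-DP. With $E$ local steps of batch size $b$, $T=KE$, gradient bound $G\ge\lambda$, gradient variance $\sigma^2$ and starting point $\xin$, it bounds $\E\|\x_K-\x^*\|^2$ by a quantity of order
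\begin{equation}\label{eq:src}
\frac{\|\xin-\x^*\|^2}{K^2}
+\frac1{\mu^2}\left[\frac{qG^2}{KM}+\frac{\sigma^2}{bMT}+\frac{\kappa\lambda^2}{T}+\frac{\lambda^2(E-1)}{MT}+\frac{G^2(E-1)^2}{T}\right]
+\frac{dG^2b^2E^2\ln\frac{1.25Eb}{n\delta}}{KMn^2\eps^2}.
\end{equation}
The bracket is at least $\lambda^2/(2K)$ for every choice of $E$, $b$ and $M$. We show that the optimal error is of order
\begin{equation}\label{eq:rate}
\frac{\lambda^2}{\mu^2}\Psi(K)+\frac{dG^2}{\mu^2KMn^2\eps^2},\qquad
\Psi(K)=\underbrace{\frac{e^{-K/\sqrt\kappa}}{K^2}}_{\Psi_1(K)}
+\underbrace{\frac{e^{-KM/(N+\sqrt{N\kappa})}}{KM\,(1+KM/N)}}_{\Psi_2(K)},
\end{equation}
up to a constant rescaling of $K$ and a factor $\ln(1/\delta)$ in the second term.

Theorem~\ref{th:up} attains \eqref{eq:rate} with the same participation model, compressors and privacy guarantee as \cite{src}. Our main result, Theorem~\ref{th:low}, shows that in high dimension no private protocol improves the first term. It needs no limit on bandwidth, and privacy is essential to it: without privacy, and with $M=N$, the devices could send their datasets and finish in one round. Theorem~\ref{th:noise} matches the second term by standard methods.

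\subsection{Related Works}
Lowy and Razaviyayn \cite{lr} found the optimal accuracy of federated learning without a trusted server when the number of rounds is unrestricted. Private methods with control variates or compression appear in \cite{noble,soteria}, and \cite{auddy} is a recent study of statistical limits. The closest work is that of Gao et al.\ \cite{gao}. They reach the optimal excess risk $\alpha$ for convex losses in $\tilde O(\alpha^{-1/2})$ rounds in the smooth case and $\tilde O(\alpha^{-1})$ rounds otherwise. They point out that the available lower bound covers neither private algorithms nor Lipschitz losses, and leave such a bound open. Corollary~\ref{cor:convex} supplies it.

Tight bounds on rounds or queries are known when the updates obey a span condition \cite{as,hhy}, or when the losses are seen only through gradient and proximal oracles \cite{ws,graph}. The exponents in $\Psi$ are familiar from these non-private results. Their lower bounds do not apply to a device that may compute anything from its records. For local privacy, the need for interaction was raised by Smith, Thakurta and Upadhyay \cite{stu}, whose lower bounds also assume an oracle. Dagan and Feldman \cite{df} removed that assumption for one-round protocols. Joseph, Mao and Roth \cite{jmr} used pointer chasing to separate models of interaction, with one record per user and outside convex optimization. We know of no earlier tight multi-round bound for unrestricted private protocols on convex losses.

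Our proofs borrow several ideas. Splitting a chain between two parties is from \cite{as}, and using one chain per pair of devices is from \cite{ws}. The induction over rounds follows the usual analysis of pointer chasing \cite{nw}. The thresholds that hide the pointers are those of the Boneh--Shaw fingerprinting code \cite{bs}; see \cite{buv} for such codes in privacy lower bounds. What we add is an exact embedding of pointer chasing in a smooth convex loss, with the right condition number, in a form that approximate DP cannot shortcut. The algorithm combines the local problem of FedProx \cite{fedprox}, decreasing smoothing \cite{ah,ws}, Katyusha momentum \cite{katyusha} with one anchor per device \cite{ssnm}, and compressed control variates \cite{adiana}.

\section{Private Federated Learning under a Round Constraint}

In round $k\in[K]$, a uniformly random set $\mathcal S_k$ of $M$ devices is drawn, independently of everything else. We write $p=M/N$. The server sends these devices any functions of the earlier uploads and of its own coins. They reply simultaneously, each with an arbitrary function of its dataset, its private coins and all it has received. The \emph{transcript} consists of the sets $\mathcal S_k$, the server's coins and all uploads. The output $\hat\x$ is a function of the transcript.

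Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\avg$ is the average over $i\in[N]$.

\subsection{Federated Learning Algorithm}
Algorithm~\ref{alg} runs in stages $j=0,1,\dots,J$ with parameters
\begin{equation}\label{eq:par}
H_j=10^4\cdot2^j,\qquad
\Lambda_j=10^{-4}\mu\min\bigl\{H_j^2,\;MH_j\max(1,pH_j)\bigr\}.
\end{equation}
Note that $\mu\le\Lambda_0\le10^4\mu$ and $2\le\Lambda_{j+1}/\Lambda_j\le4$. Let $j_1$ be the first index with $\Lambda_j\ge L$, and $j_2$ the first with $pH_j\ge4$. The smoothing parameter is $\gamma_j=1/\Lambda_j$ for $j<j_1$, and $\gamma_j=0$ afterwards. Control variates are used from stage $j_2$ on.

Stage $j$ lasts $C_1H_j$ rounds, where $C_1$ is an absolute integer constant fixed in Appendix~\ref{app:up}. The index $J$ is the largest with $\sum_{j\le J}C_1H_j\le K/5$. Those of the stages $0,j_1,j_2$ that are reached are lengthened by $\lfloor K/5\rfloor$ rounds. If no stage fits, the algorithm stops after round~1.

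The local tolerance and the noise level are
\begin{equation}
\varrho=\frac{G}{n\sqrt{KM}},\qquad \nu^2=\frac{64\,dG^2\ln(1.25/\delta)}{n^2\eps^2}.
\end{equation}
For $\eps,\delta\in(0,1)$ we have $\varrho^2\le\nu^2/(KM)$. Each occurrence of $\boldsymbol\zeta$ is a fresh $\mathcal N(\mathbf 0,(\nu^2/d)\mathbf I)$ vector.

When queried at $\y$ in a stage with $\gamma>0$, device $i$ runs any deterministic solver on $f_i(\bu)+\|\bu-\y\|^2/(2\gamma)$ until the gradient has norm at most $\varrho$. Its response is $\br_i(\y)=(\y-\bu)/\gamma+\boldsymbol\zeta$. For $\gamma=0$ the response is $\br_i(\y)=\nabla f_i(\y)+\boldsymbol\zeta$.

\begin{algorithm}
\caption{Privatized Accelerated FedProx}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{on each device} $i\in\mathcal S_1$: find $\bu$ with $\|\nabla f_i(\bu)\|\le\varrho$ and send $Q(\bu+\boldsymbol\zeta/\mu-\xin)$
\STATE \textbf{on the server}: $\z\leftarrow\xin+{}$the mean of the uploads; $\x_i\leftarrow\z$ for all $i\in[N]$
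\FOR{each stage $j=0,\dots,J$}
\STATE $\tau\leftarrow1/H_j$; $\omega\leftarrow p/4-\tau/2$ if $j\ge j_2$, and $\omega\leftarrow0$ otherwise
\STATE if $j\le\max(j_1,j_2)$, restart: $\ba_i\leftarrow\x_i$ and $\bc_i\leftarrow\mathbf 0$ for all $i$
\FOR{each round $k$ of the stage}
\STATE \textbf{on the server}: $\y_i\leftarrow\tau\z+\omega\ba_i+(1-\tau-\omega)\x_i$ for all $i$
\STATE \textbf{on each device} $i\in\mathcal S_k$: send $\Delta_i=Q(\br_i(\y_i)-\bc_i)$ and, if $j\ge j_2$, also $\Delta_i'=Q(\br_i(\x_i)-\bc_i)$
\STATE \textbf{on the server}: $\hat\g\leftarrow\avg\bc_i+\frac1M\sum_{i\in\mathcal S_k}\Delta_i$; \ $\z^+\leftarrow(1-\tau)\z+\tau\avg\y_i-4\tau\hat\g/\mu$
\STATE \quad if $j\ge j_2$: $\ba_i\leftarrow\x_i$ and $\bc_i\leftarrow\bc_i+\Delta_i'/2$ for $i\in\mathcal S_k$
\STATE \quad $\x_i\leftarrow\y_i+\tau(\z^+-\z)$ for all $i$; \ $\z\leftarrow\z^+$
\ENDFOR
\ENDFOR
\STATE output $\hat\x=\z$
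\end{algorithmic}
\end{algorithm}

\subsection{Communication Constraints}
In \cite{src}, the uplink budget is $B=KM\beta$, where $\beta$ is the size of one compressed vector. Algorithm~\ref{alg} sends at most two such vectors per upload, so it uses at most $2B$ bits. Our lower bounds allow $\beta=\infty$.

\subsection{Privacy Measure}
A protocol has \emph{$(\eps,\delta)$-private uploads} if each upload comes from an $(\eps,\delta)$-DP mechanism that is selected by the earlier transcript and run on $\mathcal D_i$ with fresh coins. This is the guarantee in \cite{src}.

A protocol has an \emph{$(\bar\eps,\bar\delta)$-private transcript} if the whole transcript is $(\bar\eps,\bar\delta)$-DP when one record of one device is replaced. This allows private state and correlated noise. By basic composition \cite{dr}, private uploads give a private transcript with $\bar\eps=K\eps$ and $\bar\delta=K\delta$. In both definitions privacy is required on all datasets.

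\section{Optimal Convergence of Privatized Training under Heterogeneity}

\begin{assumption}\label{a1}
For every record $\xi$, the loss $\ell(\cdot;\xi)$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$.
\end{assumption}
\begin{assumption}\label{a2}
Calls to $Q$ are independent, $\E Q(\x)=\x$, and $\E\|Q(\x)-\x\|^2\le q\|\x\|^2$ with $q\in[0,1]$.
\end{assumption}
\begin{assumption}\label{a3}
For all $\x$, $\avg\|\nabla f_i(\x)-\nabla f(\x)\|^2\le\lambda^2$.
\end{assumption}
\begin{assumption}\label{a4}
For all $\x,\xi,\xi'$, $\|\nabla\ell(\x;\xi)-\nabla\ell(\x;\xi')\|\le2G$.
\end{assumption}

\begin{remark}
Assumptions~\ref{a1}--\ref{a3} are taken from \cite{src}. That paper also bounds the gradients on $\mathbb R^d$, which no strongly convex loss permits. Assumption~\ref{a4} is the consequence of a per-record gradient bound that privacy needs. It implies Assumption~\ref{a3} with $\lambda=\sqrt2G$, so requiring $\lambda\le G$ below loses only a constant.
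\end{remark}

\begin{theorem}\label{th:up}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $\eps,\delta\in(0,1)$. For all $K\ge1$ and $1\le M\le N$, Algorithm~\ref{alg} uses at most $K$ rounds, has $(\eps,\delta)$-private uploads, and satisfies
\begin{equation}\label{eq:up}
\E\|\hat\x-\x^*\|^2\le C\left[q\,e^{-cK}\|\xin-\x^*\|^2+\frac{\lambda^2}{\mu^2}\Psi(cK)+\frac{dG^2\ln(1.25/\delta)}{\mu^2KMn^2\eps^2}\right].
\end{equation}
\end{theorem}

\begin{remark}
Compared with \eqref{eq:src}, the initial error decays exponentially, $\kappa$ appears only in exponents, and $G$ appears only in the noise term, which has lost the factor $b^2E^2$. (The noise term printed in \cite{src} has no $\mu^{-2}$; Theorem~\ref{th:noise} shows that this factor is needed.) Assumption~\ref{a3} is used only at $\x^*$.

The comparison is at equal rounds, participation and privacy, not at equal local work. With gradient descent as the solver, a response at $\y$ takes $O(\kappa\ln(2+\|\nabla f_i(\y)\|/\varrho))$ full local gradients.
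\end{remark}

\begin{theorem}\label{th:low}
Let $N\ge2$, $1\le M\le N$, $K\ge1$, $\kappa\ge144$, $0<\lambda\le G$ and $\bar\eps>0$. Suppose that
\begin{equation}\label{eq:cond}
\bar\delta\le\frac1{100KNn},\qquad d\ge CK^3\ln\bigl(KNn(2+\bar\eps)\bigr).
\end{equation}
There is a loss satisfying Assumptions~\ref{a1} and \ref{a4} with the following property. Every $K$-round protocol with an $(\bar\eps,\bar\delta)$-private transcript has, on some datasets satisfying Assumption~\ref{a3},
\begin{equation}
\E\|\hat\x-\x^*\|^2\ge c\,\frac{\lambda^2}{\mu^2}\Psi(CK).
\end{equation}
\end{theorem}

\begin{remark}
The condition on $\bar\delta$ is within a factor $K$ of the customary one, that $\bar\delta$ be small compared with the reciprocal of the number of records. Some growth of $d$ with $K$ is to be expected, because private cutting-plane methods finish in $\tilde O(d)$ rounds \cite{salgia}. We do not claim that the exponent $3$ is the best possible.
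\end{remark}

\begin{theorem}\label{th:noise}
Let $\eps\le1$, $\delta\le\eps^4/d$, $d\ge CK$ and $CG/n\le\lambda\le G$. There is a loss satisfying Assumptions~\ref{a1} and \ref{a4} such that every $K$-round protocol with $(\eps,\delta)$-private uploads has, on some datasets satisfying Assumption~\ref{a3},
\begin{equation}
\E\|\hat\x-\x^*\|^2\ge c\,\frac{G^2}{\mu^2}\min\left\{1,\frac{d}{KMn^2\eps^2}\right\}.
\end{equation}
\end{theorem}

The minimizer of $\ell(\cdot;\xi_0)$, for any fixed $\xi_0$, lies within $2G/\mu$ of $\x^*$. The three theorems therefore identify the minimax error of protocols with private uploads, whenever the hypotheses of Theorems~\ref{th:low} and \ref{th:noise} hold with $(\bar\eps,\bar\delta)=(K\eps,K\delta)$. It is \eqref{eq:rate}, in the sense stated there, with the noise term capped at $G^2/\mu^2$.

\begin{corollary}\label{cor:convex}
Let $N\ge2$, and let \eqref{eq:cond} hold with $200$ in place of $100$. For all $G,L,D>0$ there is a convex, $G$-Lipschitz, $L$-smooth loss on the ball of radius $D$ with the following property. For every $K$-round protocol with an $(\bar\eps,\bar\delta)$-private transcript there are distributions $\mathcal P_1,\dots,\mathcal P_N$ such that, if $\mathcal D_i$ is drawn i.i.d.\ from $\mathcal P_i$, the expected excess of the population risk $\avg\E_{\xi\sim\mathcal P_i}\ell(\hat\x;\xi)$ is at least
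\[
c\min\{GD/K,\;LD^2/K^2\}.
\]
\end{corollary}

Hence both round counts of \cite{gao} are optimal up to logarithms in this range of $d$ and $\bar\delta$. All proofs are in the appendices.

\subsection{Impacts of Communication Constraints}

\subsubsection{Partial Participation vs.\ Number of Rounds}
Fix the number of uploads $KM=B/\beta\le N$. The noise term and $\Psi_2$ depend only on this product. The term $\Psi_1$ is of no larger order once $K\ge\min\{M,\,C\sqrt\kappa\ln(2M)\}$. So $\sqrt{B/\beta}$ rounds make full use of the budget for any condition number. With far fewer rounds and large $\kappa$, additional devices cannot push the error below order $\lambda^2/(\mu K)^2$.

\subsubsection{Model Compression vs.\ Others}
A compressor with $q\le1$ costs a constant factor and an exponentially small transient. Conversely, a private protocol cannot improve the rate by sending Hessians, sketches or synthetic data of any size.

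\subsubsection{Impact of Privacy Measure}
Raising $\eps$ reduces the noise but leaves $\Psi$ unchanged. Theorem~\ref{th:low} still applies when $\bar\eps$, $N$ and $n$ are as large as $\exp(cd/K^3)$.

\section{Conclusion}
For strongly convex federated learning with private uploads, we have found the minimax error in high dimension as a function of rounds, participation, heterogeneity and conditioning. An accelerated proximal method with coarse compression attains it. The factor $\ln(1/\delta)$ in the noise term, the dimensions between $K$ and $K^3$, and the least local work needed for this error remain open. The constants have not been optimized, and we report no experiments.

\appendices

\section{Proof of Theorem~\ref{th:up}}\label{app:up}

Fix a stage and drop its index. Let $F_i(\x)=\min_\bu\{f_i(\bu)+\|\bu-\x\|^2/(2\gamma)\}$ be the Moreau envelope, with $F_i=f_i$ if $\gamma=0$. We use its standard properties. For $\gamma>0$, its gradient is $(\x-\bu)/\gamma$ at the minimizing $\bu$, it is $1/\gamma$-smooth and $\mu/(1+\gamma\mu)$-strongly convex, and $\|\nabla F_i\|\le\|\nabla f_i\|$ pointwise. So in every stage $F_i$ is $\Lambda$-smooth and $\mu/2$-strongly convex. The local problem is $1/\gamma$-strongly convex, so the stopping rule gives
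\begin{equation}\label{eq:resp}
\br_i(\y)=\nabla F_i(\y)+\mathbf b+\boldsymbol\zeta,\qquad\|\mathbf b\|\le\varrho\le\nu .
\end{equation}

\subsection{Privacy}
Replacing a record changes $\nabla f_i$ by at most $2G/n$ everywhere. It therefore moves the exact local solution by at most $2\gamma G/n$, and $\nabla F_i(\y)$ by at most $2G/n$. A response without its noise thus has sensitivity at most $2G/n+2\varrho\le4G/n$. The same holds for $\mu\bu$ in round~1.

Two responses have squared sensitivity $\Delta^2\le32G^2/n^2$. For $\eps<1$, Gaussian noise of variance $2\Delta^2\ln(1.25/\delta)/\eps^2\le\nu^2/d$ per coordinate gives $(\eps,\delta)$-DP \cite[Thm.~A.1]{dr}. The query points and the $\bc_i$ are functions of the earlier transcript, and compression is post-processing.

\subsection{The Potential}
Let $\g_i=\nabla f_i(\x^*)$, so that $\avg\g_i=\mathbf 0$ and $\avg\|\g_i\|^2\le\lambda^2$. Define
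\[
D_i^\gamma(\x)=F_i(\x)-f_i(\x^*)-\langle\g_i,\x-\x^*\rangle+\tfrac\gamma2\|\g_i\|^2 .
\]
For $\gamma>0$, completing the square gives
\begin{equation}\label{eq:D}
D_i^\gamma(\x)=\min_\bu\bigl\{D_i^0(\bu)+\|\x-\gamma\g_i-\bu\|^2/(2\gamma)\bigr\}.
\end{equation}
Thus $D_i^\gamma$ is nonnegative, vanishes at $\x^*+\gamma\g_i$, and satisfies $D_i^\gamma(\x^*)\le\gamma\|\g_i\|^2/2$. Being nonnegative and $\Lambda$-smooth, it also satisfies $\|\nabla F_i-\g_i\|^2\le2\Lambda D_i^\gamma$.

Put $\bar\mu=\mu/4$, $\chi=\tau^2/(\bar\mu M)$, and
\[
X=\avg D_i^\gamma(\x_i),\quad P=\avg D_i^\gamma(\ba_i),\quad V=\avg\|\bc_i-\nabla F_i(\ba_i)\|^2,\quad U=X+\tfrac{\bar\mu}2\|\z-\x^*\|^2 .
\]
The potential is $\Phi=U$ for $j<j_2$, and $\Phi=U+P/4+48\chi V/p$ for $j\ge j_2$. From \eqref{eq:par} we have $\Lambda\tau^2\le\bar\mu(1-\tau)$ and $1-\tau-\omega\ge1/2$. We also have
\begin{equation}\label{eq:adm}
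6\chi\le\frac{\tau}{4\Lambda}\quad(j<j_2),\qquad\qquad
\tau\le\frac p4,\quad\omega\ge\frac p8,\quad150\chi\le\frac{p}{16\Lambda}\quad(j\ge j_2).
\end{equation}

\begin{lemma}\label{lem:round}
In each round of stage $j$, conditionally on the past,
\[
\E\Phi^+\le(1-\tau/4)\Phi+C\tau\beta_j,\qquad
\beta_j=\gamma_j\lambda^2+\frac{\lambda^2\mathbf 1\{j<j_2\}+\nu^2}{\mu MH_j}.
\]
\end{lemma}

\begin{IEEEproof}
Let $A_*$, $A_a$ and $A_x$ be the averages of $\|\nabla F_i(\y_i)-\nabla F_i(\bu)\|^2$ for $\bu=\x^*$, $\ba_i$ and $\x_i$, respectively. Put $S=(\tau A_*+2\omega A_a+A_x)/(4\Lambda)$, $\g=\avg\nabla F_i(\y_i)$ and $\bar\y=\avg\y_i$. The tangent plane $l_i$ of $D_i^\gamma$ at $\y_i$ satisfies
\begin{equation}\label{eq:gap}
D_i^\gamma(\bu)-l_i(\bu)\ge\max\Bigl\{\bar\mu\|\bu-\y_i\|^2,\;\tfrac1{2\Lambda}\|\nabla F_i(\bu)-\nabla F_i(\y_i)\|^2\Bigr\}.
\end{equation}
Since $\x_i^+=\tau\z^++\omega\ba_i+(1-\tau-\omega)\x_i$, smoothness gives
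\[
D_i^\gamma(\x_i^+)\le\tau l_i(\z^+)+\omega l_i(\ba_i)+(1-\tau-\omega)l_i(\x_i)+\tfrac{\Lambda\tau^2}2\|\z^+-\z\|^2 .
\]
Moreover $\avg l_i(\z^+)=\avg l_i(\x^*)+\langle\g,\z^+-\x^*\rangle$. Apply the second bound in \eqref{eq:gap} at $\ba_i$ and $\x_i$, and the mean of the two bounds at $\x^*$. With Jensen's inequality this yields
\[
X^+\le(1-\tau-\omega)X+\omega P+\tfrac{\tau\gamma\lambda^2}2-S-\tfrac{\tau\bar\mu}2\|\bar\y-\x^*\|^2+\tau\langle\g,\z^+-\x^*\rangle+\tfrac{\Lambda\tau^2}2\|\z^+-\z\|^2 .
\]
The point $\z^+$ minimizes the $\bar\mu$-strongly convex function $\tau\langle\hat\g,\bu\rangle+\frac{\tau\bar\mu}2\|\bu-\bar\y\|^2+\frac{(1-\tau)\bar\mu}2\|\bu-\z\|^2$. Comparing with $\bu=\x^*$,
\[
\tau\langle\hat\g,\z^+-\x^*\rangle+\tfrac{\bar\mu}2\|\z^+-\x^*\|^2\le\tfrac{\tau\bar\mu}2\|\bar\y-\x^*\|^2+\tfrac{(1-\tau)\bar\mu}2\bigl(\|\z-\x^*\|^2-\|\z^+-\z\|^2\bigr).
\]
Add the last two displays. The remaining inner product is $\tau\langle\g-\hat\g,\z^+-\x^*\rangle$. By \eqref{eq:resp}, $\|\g-\E\hat\g\|\le\varrho$, so its expectation is at most
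\[
\frac{2\tau\varrho^2}{\bar\mu}+\frac{\tau\bar\mu}8\E\|\z^+-\x^*\|^2+\frac{\tau^2}{\bar\mu}\E\|\hat\g-\E\hat\g\|^2 .
\]
The devices are sampled without replacement and their noises are independent. Hence $\E\|\hat\g-\E\hat\g\|^2\le\avg\E\|\Delta_i\|^2/M\le2\Gamma/M$, where $\Gamma=\avg\E\|\br_i(\y_i)-\bc_i\|^2$. As $\varrho^2\le\nu^2/(MH_j)$, we obtain
\begin{equation}\label{eq:U}
\E U^+-\tfrac\tau4\E\Phi^+\le(1-\tau)U+\omega(P-X)-S+2\chi\Gamma+C\tau\beta_j .
\end{equation}

If $j<j_2$, then $\omega=0$ and $\bc_i=\mathbf 0$, so $\Gamma\le3A_*+3\lambda^2+4\nu^2$. By \eqref{eq:adm}, $S$ absorbs $6\chi A_*$, and the rest of $2\chi\Gamma$ is at most $C\tau\beta_j$.

If $j\ge j_2$, then $\Gamma\le3A_a+3V+4\nu^2$ and $\E P^+=(1-p)P+pX$. For a sampled device put $\bv=\nabla F_i(\x_i)-\bc_i$. Splitting into mean and variance gives
\[
\E\|\bc_i^+-\nabla F_i(\x_i)\|^2\le\tfrac14\|\bv-\mathbf b\|^2+\tfrac14\bigl(\|\bv+\mathbf b\|^2+2\nu^2\bigr)\le\tfrac12\|\bv\|^2+\nu^2 .
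\]
The average of $\|\bv\|^2$ over all devices is at most $\frac32V+6A_a+6A_x$. Therefore
\[
\E V^+\le(1-p/4)V+3p(A_a+A_x)+p\nu^2 .
\]
Add $\E P^+/4+48\chi\E V^+/p$ to \eqref{eq:U}. The coefficients of $X$, $P$ and $V$ on the right become $1-\tau/2$, $(1-2\tau)/4$ and $(1-p/8)\,48\chi/p$. By \eqref{eq:adm}, $S$ absorbs $150\chi A_a+144\chi A_x$. The remaining term $56\chi\nu^2$ is at most $C\tau\beta_j$.

In both cases $(1-\tau/4)\E\Phi^+\le(1-\tau/2)\Phi+C\tau\beta_j$. The lemma follows from $1-\tau/2\le(1-\tau/4)^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:stage}
If stage $j-1$ ends with potential $\Phi$, then stage $j$ starts with potential at most $C(\Phi+\beta_j')$, where
\[
\beta_j'=\gamma_{j-1}\lambda^2+\frac{\lambda^2\mathbf 1\{j=j_2\}}{\mu MH_j}.
\]
\end{lemma}

\begin{IEEEproof}
Write $\gamma=\gamma_{j-1}$ and $\gamma'=\gamma_j$. We claim that $D_i^{\gamma'}\le16D_i^\gamma+8\gamma\|\g_i\|^2$. This is trivial if $\gamma=0$. If $\gamma'>0$, then $\gamma/4\le\gamma'\le\gamma$, and the claim follows from \eqref{eq:D} and
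\[
\|\x-\gamma'\g_i-\bu\|^2\le2\|\x-\gamma\g_i-\bu\|^2+2\gamma^2\|\g_i\|^2 .
\]
If $\gamma'=0<\gamma$, then $L\le4/\gamma$. We combine the same inequality with $D_i^0(\x)\le2D_i^0(\bu)+L\|\x-\bu\|^2$, which holds for every nonnegative $L$-smooth function. The claim bounds the new $U$.

After a restart with $j\ge j_2$, we have $P=X$ and $V\le4\Lambda_jX+2\lambda^2$. So \eqref{eq:adm} gives $48\chi V/p\le X+96\chi\lambda^2/p$. The last term is at most $C\lambda^2/(\mu MH_j)$, which suffices for $j=j_2$. It is also at most $\lambda^2/\Lambda_j$, which suffices for $j\le j_1$. Without a restart, $F_i$ is unchanged and $\chi$ decreases, so the potential does not grow.
\end{IEEEproof}

\subsection{Summing over Stages}
In round~1, the point found by device $i$ satisfies $\|\bu-\x^*\|\le(\|\g_i\|+\varrho)/\mu$. Hence, after that round,
\begin{equation}\label{eq:init}
\E\|\z-\x^*\|^2\le C\bigl[q\|\xin-\x^*\|^2+(\lambda^2+\nu^2/M)/\mu^2\bigr].
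\end{equation}
If no stage fits, then $K\le C$ and \eqref{eq:init} proves the theorem. Otherwise $cK\le H_J\le K$, and at most $1+4K/5\le K$ rounds are used. Since $\mu\le\Lambda_0\le10^4\mu$, stage~0 starts with $\Phi\le C(\mu\|\z-\x^*\|^2+\lambda^2/\mu)$.

Let $u_j$ be the expected potential at the end of stage $j$. Choose $C_1$ so that $e^{-C_1/4}$ times the constant of Lemma~\ref{lem:stage} is at most $1/8$. For $j\ge1$ the two lemmas give
\[
u_j\le\epsilon_j\,(u_{j-1}+\beta_j')/8+C\beta_j,
\]
where $\epsilon_j=e^{-cK/H_j}$ in a lengthened stage and $\epsilon_j=1$ otherwise. Each summand of $\beta_j$ or $\beta_j'$ shrinks by at most a factor $4$ per stage for as long as it is nonzero. When the recursion is unrolled, each is therefore dominated by its last occurrence. This leaves four contributions to $u_J$.

\emph{Start.} Stage~0 is lengthened, so the initial potential contributes $C\mu e^{-cK}$ times the right side of \eqref{eq:init}.

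\emph{Noise.} This contributes $C\nu^2/(\mu MK)$.

\emph{Smoothing.} Let $H$ and $\Lambda$ belong to stage $\min(j_1,J)$, and put $t=K/H\ge1$. Then $\Lambda\le CL$, and the contribution is at most $C\lambda^2e^{-ct}/\Lambda$. (If $j_1>J$, this holds because $t\le C$.) We use $t^2e^{-ct}\le Ce^{-ct/2}$. If the minimum in \eqref{eq:par} is $H^2$, then $H\le C\sqrt\kappa$, and the contribution is at most $C\lambda^2\Psi_1(cK)/\mu$. Otherwise $H\le C\sqrt{N\kappa}/M$ and $\mu KM(1+pK)\le Ct^2\Lambda$, so it is at most $C\lambda^2\Psi_2(cK)/\mu$.

\emph{Sampling.} Now let $H$ belong to stage $\min(j_2,J)$, and put $t=K/H$. The contribution is at most $C\lambda^2e^{-ct}/(\mu MH)$. Here $H\le CN/M$ and $K(1+pK)\le Ct^2H$, so this is at most $C\lambda^2\Psi_2(cK)/\mu$.

Since $\E\|\hat\x-\x^*\|^2\le8u_J/\mu$ and $e^{-cK}\le C\Psi_1(cK/2)$, we obtain \eqref{eq:up}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:low} and Corollary~\ref{cor:convex}}

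The minimizer of our instance encodes a path through a layered graph whose layers are held alternately by two groups of devices. A group does not know which of its many edges lies on the path until the previous edge is revealed. Privacy prevents it from publishing them all.

\begin{proposition}\label{prop}
Let $h\le N/2$ be a positive integer with $\kappa\ge144h$, and suppose that $k:=K\min\{1,M/h\}\ge1$. If $\lambda\le G$, $\bar\delta\le1/(100KNn)$ and $d\ge Chk^3\ln(KNn(2+\bar\eps))$, then the conclusion of Theorem~\ref{th:low} holds with the lower bound
\[
c\,\frac{\lambda^2}{\mu^2}\cdot\frac{\exp(-Ck\sqrt{h/\kappa})}{hk^2}.
\]
\end{proposition}

\subsection{A Private Mechanism Cannot Publish a Table}
For a random variable $A$ with values in $[W]$, let $\dep(A\mid Y)$ be the expected total variation distance between the law of $A$ given $Y$ and the uniform law. It does not increase when $Y$ is replaced by a function of $Y$.

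Approximate DP allows the release of a table that is copied into many records. We prevent this by storing each entry only in an initial segment of the records.

\begin{lemma}\label{lem:fp}
Let $\pi(1),\dots,\pi(W)$ be uniform on $[W]$. Let $s(1),\dots,s(W)$ lie in $\{0,\dots,m\}$ and take each value with probability at least $p_0$. Assume that all these variables are independent. For $r\in[m]$ put $\xi_r=\{(j,\pi(j)):s(j)\ge r\}$. If $Y$ is the output of an $(\bar\eps,\bar\delta)$-DP mechanism on $(\xi_1,\dots,\xi_m)$, then
\[
\frac1W\sum_{j=1}^W\dep(\pi(j)\mid Y)\le2m\left(\sqrt{\frac{\bar\eps+1}{p_0W}}+2\bar\delta\right).
\]
\end{lemma}

\begin{IEEEproof}
Let $\Delta_{j,r}$ be the total variation distance between the laws of $(Y,\pi(j))$ given $s(j)=r-1$ and given $s(j)=r$. Given $s(j)=0$, the variable $\pi(j)$ is uniform and independent of $Y$. The unconditional law of $(Y,\pi(j))$ is within $\sum_r\Delta_{j,r}$ of that product law, and so are the marginals of $Y$. Hence $\dep(\pi(j)\mid Y)\le2\sum_r\Delta_{j,r}$.

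Fix $r$. Let $Z$ consist of $\pi$ and of the vector $s$ with the values $r-1$ and $r$ merged. Then $Z$ determines every record except $\xi_r$, and the $s(j)$ are independent given $Z$.

Let $\mathsf Q_Z$ be the law of $Y$ for one fixed $s$ consistent with $Z$. For any other such $s$, the law $\mathsf P$ of $Y$ exceeds $e^{\bar\eps}\mathsf Q_Z$ by a measure of mass at most $\bar\delta$. Replace this excess by the same mass of $\mathsf Q_Z$. This defines an output $Y'$ whose conditional law is within $\bar\delta$ of $\mathsf P$ and is at most $(e^{\bar\eps}+1)\mathsf Q_Z$. By conditional independence,
\[
\sum_jI(s(j);Y'\mid Z)\le I(s;Y'\mid Z)\le\ln(e^{\bar\eps}+1)\le\bar\eps+1 .
\]

Let $\mathsf P_u$ be the law of $(Y',Z)$ given $s(j)=u$, and $\bar{\mathsf P}$ its law given $s(j)\in\{r-1,r\}$. The marginal of $Z$ is the same under $\mathsf P_{r-1}$ and $\mathsf P_r$. By Pinsker's inequality and the triangle inequality,
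\[
I(s(j);Y'\mid Z)=\sum_{u\in\{r-1,r\}}\Pr[s(j)=u]\,\mathrm{KL}(\mathsf P_u\|\bar{\mathsf P})\ge p_0\,\mathrm{TV}(\mathsf P_{r-1},\mathsf P_r)^2 .
\]
Finally, $\Delta_{j,r}\le\mathrm{TV}(\mathsf P_{r-1},\mathsf P_r)+2\bar\delta$. Average over $j$ using Cauchy--Schwarz, and sum over $r$.
\end{IEEEproof}

\subsection{The Instance}
We first take $\mu=1$ and rescale at the end. Put $\bar n=Nn$ and
\[
\theta=\max\Bigl\{6\sqrt{h/\kappa},\frac1{2k}\Bigr\}\le\frac12,\quad
R=\lceil4k\rceil+\lceil1/\theta\rceil\le8k,\quad
p_0=\frac1{10R\bar n},\quad
W=\bigl\lceil10^4(R\bar n)^3(\bar\eps+1)\bigr\rceil .
\]
In dimension $d_0=\lfloor64\theta^{-2}\ln W\rfloor+1$ there are unit vectors $\bv_1,\dots,\bv_W$ with $|\langle\bv_j,\bv_{j'}\rangle|\le\theta/4$ for $j\ne j'$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $W^2e^{-d_0\theta^2/32}<1$.

Split the devices into $2h$ groups whose sizes differ by at most one. Each group holds a fraction between $1/(4h)$ and $1/h$ of the devices. Arrange the groups in $h$ pairs. Give each pair its own $R+1$ blocks of $d_0$ coordinates, numbered $0,\dots,R$. The hypothesis on $d$ ensures that $h(R+1)d_0\le d$. We describe one pair; the others are built independently in the same way.

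\emph{Data.} For $0\le t<R$, layer $t$ is held by the first group if $t$ is even and by the second if $t$ is odd. Number all the records of the holding group as $1,\dots,m$, where $m\le\bar n$. Draw an independent table $(\pi_t,s_t)$ as in Lemma~\ref{lem:fp}, with $\Pr[s_t(j)=u]=p_0$ for each $u<m$. Record $r$ of a group consists of the name of the group and, for each layer $t$ that the group holds, the edge set
\[
\xi^t=\{(j,\pi_t(j)):s_t(j)\ge r\}.
\]
The path is $J_0=1$, $J_{t+1}=\pi_t(J_t)$. Call it \emph{intact} if each of its edges lies in all records of the group holding that layer. Since $J_t$ is independent of $s_t$, the path is intact with probability at least $1-R\bar np_0=0.9$.

\emph{Loss.} Let $b_t=(1-\theta)^t$ and $\phi_t=\sum_{u=t+1}^Rb_u\le b_t/\theta$. Let $w_t$ be $\phi_t$ divided by the fraction of devices that hold layer $t$, so that $w_t\le4hb_t/\theta$. Let $\be_t(j,j')$ equal $\bv_j$ in block $t$, equal $-\bv_{j'}$ in block $t+1$, and vanish elsewhere. Let $\x_c$ equal $(1+\phi_0)\bv_1$ in block $0$ of every pair, and vanish elsewhere. With $a=32h/\theta^2$, define
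\begin{align}
\psi(\bu;\xi)&=\sum_tw_t\max\Bigl\{0,\max_{(j,j')\in\xi^t}\langle\be_t(j,j'),\bu\rangle\Bigr\},\\
\ell(\x;\xi)&=\tfrac12\|\x-\x_c\|^2+\min_\bu\Bigl\{\psi(\bu;\xi)+\tfrac a2\|\bu-\x\|^2\Bigr\}.
\end{align}
The sum runs over the layers of the group named in $\xi$. These layers use disjoint blocks. Hence $\psi$ is convex with squared Lipschitz constant at most
\[
2\sum_tw_t^2\le32h^2/\theta^3=:\lambda_0^2 .
\]
Its envelope is convex, $a$-smooth and $\lambda_0$-Lipschitz. As $1+a\le1+8\kappa/9\le\kappa$, Assumptions~\ref{a1}, \ref{a3} and \ref{a4} hold for all datasets with $\mu=1$ and $\lambda=G=\lambda_0$. The objective $f$ separates over the pairs.

\begin{lemma}\label{lem:min}
If the path of a pair is intact, then block $t$ of $\x^*$ in that pair equals $b_t\bv_{J_t}$ for $0\le t\le R$.
\end{lemma}

\begin{IEEEproof}
Let $\x^\circ$ have these blocks, and put $\be_t^\circ=\be_t(J_t,J_{t+1})$. Then $\langle\be_t^\circ,\x^\circ\rangle=\theta b_t$. Every other edge of layer $t$ starts at some $j\ne J_t$, so its value at $\x^\circ$ is at most $\theta(b_t+b_{t+1})/4\le\theta b_t/2$.

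Fix a record $\xi$. Let $\g=\sum_tw_t\be_t^\circ$, summed over its layers, and let $\bu=\x^\circ-\g/a$. Passing from $\x^\circ$ to $\bu$ changes the value of an edge of layer $t$ by at most $2w_t/a\le\theta b_t/4$. So at $\bu$ the path edge is still positive and maximal in each of these layers, and $\g\in\partial\psi(\bu;\xi)$. Since $\g=a(\x^\circ-\bu)$, the envelope has gradient $\g$ at $\x^\circ$.

Averaging over all records, the gradient of $f$ on the blocks of this pair is $\x^\circ-\x_c+\sum_{t<R}\phi_t\be_t^\circ$. In block $t\ge1$ it equals $(b_t+\phi_t-\phi_{t-1})\bv_{J_t}=\mathbf 0$. In block $0$ it vanishes by the choice of $\x_c$.
\end{IEEEproof}

\subsection{The Path Is Revealed One Edge at a Time}
Fix a pair. After round $K$, append rounds in which all devices are sampled and send nothing. Put $k_{-1}=0$, and let $k_t$ be the first round after $k_{t-1}$ that samples a holder of layer $t$. Let $Y_t$ consist of all the sets $\mathcal S_1,\mathcal S_2,\dots$, the server's coins, the uploads made before round $k_t$, and $J_0,\dots,J_t$.

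\begin{lemma}\label{lem:chase}
For $0\le t<R$, $\dep(J_{t+1}\mid Y_t)\le t\vartheta$, where $\vartheta=2\bar n\bigl(\sqrt{(\bar\eps+1)/(p_0W)}+2\bar\delta\bigr)$.
\end{lemma}

\begin{IEEEproof}
Call the tables and private coins of a group its input. Given the sampled sets and the server's coins, the inputs of the groups are independent. Suppose that we reveal a function of one input and of what was revealed before. Then the inputs remain conditionally independent, and only the conditional law of that one input changes. Every upload is such a function, and so is $J_{t+1}$ once $J_t$ has been revealed. The uploads of a single round may be revealed in any order.

No holder of layer $0$ speaks before round $k_0$, so the claim holds for $t=0$.

For the induction step, let group $\mathsf A$ hold layer $t$ and let group $\mathsf B$ hold layer $t+1$. Let $Y'$ be $Y_t$ together with the uploads of $\mathsf B$ in round $k_t$. Let $\varphi(Y',j)\in[0,1]$ be the total variation distance between the law of $\pi_{t+1}(j)$ given $Y'$ and the uniform law.

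To pass from $Y'$ to $Y_{t+1}$, we reveal the other uploads of round $k_t$, the pointer $J_{t+1}$, and the uploads of the rounds strictly between $k_t$ and $k_{t+1}$. None of these comes from $\mathsf B$. Therefore
\[
\dep(J_{t+2}\mid Y_{t+1})=\E\,\varphi(Y',J_{t+1}).
\]
Given $Y_t$, the pointer $J_{t+1}$ is a function of the input of $\mathsf A$. Its law given $Y'$ thus equals its law given $Y_t$, and
\[
\E\,\varphi(Y',J_{t+1})\le\dep(J_{t+1}\mid Y_t)+\frac1W\sum_j\dep(\pi_{t+1}(j)\mid Y').
\]
Now $Y'$ is a function of the transcript and of the tables other than $(\pi_{t+1},s_{t+1})$. Those tables are independent of this one, and each edge set of layer $t+1$ sits in one record of one device. So $Y'$ is an $(\bar\eps,\bar\delta)$-DP function of these edge sets. Lemma~\ref{lem:fp} bounds the last average by $\vartheta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
Our parameters give $R\vartheta+1/W\le2\sqrt{10^{-3}}+0.32+10^{-4}<0.4$. Each of the first $K$ rounds samples the group currently awaited with probability at most $\min\{1,M/h\}$. So the expected number of indices $t\ge0$ with $k_t\le K$ is at most $k$.

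Fix a block $u$ with $4k\le u\le R$. By Markov's inequality, $\Pr[k_{u-1}\le K]\le1/4$. If $k_{u-1}>K$, then $\hat\x$ is a function of $Y_{u-1}$. The open balls of radius $b_u/2$ around the points $b_u\bv_j$ are disjoint. By Lemma~\ref{lem:chase}, the probability that $k_{u-1}>K$ and block $u$ of $\hat\x$ lies in the ball indexed by $J_u$ is below $0.4$.

Hence, with probability at least $0.9-0.25-0.4=1/4$, the path is intact and block $u$ of $\hat\x$ lies outside that ball. By Lemma~\ref{lem:min}, the error in this block is then at least $b_u/2$.

Each of the $h$ pairs has at least $1/\theta$ such blocks, and $b_u^2\ge e^{-4\theta R}$. Since $\theta R\le4\theta k+2\le24k\sqrt{h/\kappa}+4$, we get
\begin{equation}\label{eq:base}
\E\|\hat\x-\x^*\|^2\ge\frac{h}{16\theta}e^{-4\theta R}\ge\frac{ch}\theta\,e^{-Ck\sqrt{h/\kappa}} .
\end{equation}
The expectation includes the tables, so the bound holds for some fixed datasets.

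Finally, replace $\ell(\x;\xi)$ by $\mu\varsigma^2\ell(\x/\varsigma;\xi)$ with $\varsigma=\lambda/(\mu\lambda_0)$. The assumptions then hold with the prescribed constants, and \eqref{eq:base} is multiplied by $\varsigma^2=\lambda^2\theta^3/(32h^2\mu^2)$. Since $\theta\ge1/(2k)$, the proposition follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:low}}
It suffices to prove the bound for $\Psi_1$ and $\Psi_2$ separately, and to use the loss belonging to the larger one. Proposition~\ref{prop} with $h=1$ gives $\Psi_1$. For $\Psi_2$ there are three cases.

\emph{Case 1: $M>N/2$, or $M>\sqrt N$ and $\kappa\ge N$.} Here $N/M^2\le2$ and $N+\sqrt{N\kappa}\le4M\sqrt\kappa$. So $\Psi_2(4K')\le\Psi_1(K')$ for every $K'>0$, and the bound for $\Psi_1$ suffices.

\emph{Case 2: $M\le N/2$, and $KM\le N$ or $\kappa\le144N$.} Take $\ell(\x;\xi)=\frac\mu2\|\x-\xi\be\|^2$ for a unit vector $\be$ and $\xi=\pm\lambda/\mu$. Draw $\Theta$ uniformly from $[0,1]$. Given $\Theta$, each device independently receives $n$ positive records with probability $\Theta$, and $n$ negative records otherwise.

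Suppose that $u\le KM$ distinct devices are ever sampled, and reveal their data. We have $\E\,\Theta(1-\Theta)=1/6$, and the expected posterior variance of $\Theta$ is $1/(6(u+2))$. So the number of positive devices has expected posterior variance
\[
\frac{N-u}6+\frac{(N-u)^2}{6(u+2)}=\frac{(N-u)(N+2)}{6(u+2)} .
\]
As $\E(N-u)=N(1-p)^K\ge Ne^{-2KM/N}$, the error is at least $c\lambda^2e^{-2KM/N}/(\mu^2KM)$. Either $KM\le N$ or $N+\sqrt{N\kappa}\le13N$, so this is at least $c\lambda^2\Psi_2(26K)/\mu^2$.

\emph{Case 3: all remaining parameters.} Now $M\le\min\{N/2,\sqrt N\}$, $KM>N$ and $\kappa>144N$. Apply Proposition~\ref{prop} with $h=\lfloor N/2\rfloor\ge N/3$. Then $k=KM/h\ge1$ and $hk^3\le9K^3$, so \eqref{eq:cond} provides the dimension. The resulting bound is
\[
c\,\frac{\lambda^2}{\mu^2}\frac{N}{(KM)^2}\,e^{-CKM/\sqrt{N\kappa}}\ge c\,\frac{\lambda^2}{\mu^2}\Psi_2(CK).
\]
This completes the proof.\hfill\IEEEQED

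\subsection{Proof of Corollary~\ref{cor:convex}}
Build the unscaled instance with $h=1$, $\theta=1/(2K)$ and $n_0=200KNn^2$ records per device. Let $\mathcal P_i$ be uniform on the records of device $i$, so that the population risk is $f$. Each device privately draws $n$ samples from $\mathcal P_i$ and runs the given protocol.

A fixed record is drawn once with probability at most $n/n_0$, and more than once with probability at most $(n/n_0)^2$. The transcript is therefore private with parameters $\bar\eps$ and
\[
n\bar\delta/n_0+(n/n_0)^2\le1/(100KNn_0).
\]
So the proof of \eqref{eq:base} applies. That proof counted error only when the path is intact, and in that case $\|\x^*\|\le\theta^{-1/2}$. By strong convexity, the expected excess risk over the ball of radius $\theta^{-1/2}$ is at least $c/\theta$.

On this ball the loss is $C\theta^{-3/2}$-Lipschitz and $C\theta^{-2}$-smooth. Replace it by $A\,\ell(\x\,\theta^{-1/2}/D;\xi)$ with $A=c\min\{GD\theta^2,LD^2\theta^3\}$. The new loss is $G$-Lipschitz and $L$-smooth on the ball of radius $D$, and its excess risk is at least $cA/\theta$.\hfill\IEEEQED

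\section{Proof of Theorem~\ref{th:noise}}
We follow the Fisher information method of \cite{bco,ccv}.

\emph{Information in one upload.} Let a record $\xi\in\{\pm1\}^d$ have any law $\mathsf w$, and fix the other records and the earlier transcript. The law $\mathsf P_\xi$ of the upload and its mixture $\bar{\mathsf P}$ satisfy the $(\eps,\delta)$ inequality in both directions. With $r=d\mathsf P_\xi/d\bar{\mathsf P}$, it follows that $\mathsf P_\xi(r>e^{2\eps})$ and $\bar{\mathsf P}(r<e^{-2\eps})$ are at most $\delta/(1-e^{-\eps})\le2\eps^3/d$.

The mutual information between $\xi$ and the upload is $\E_\xi\E_{\bar{\mathsf P}}[r\ln r-r+1]$. The region $r\le e^{2\eps}$ contributes at most $C\eps^2$. The other region has joint probability $\eta\le2\eps^3/d$. Since $r\le1/\mathsf w(\xi)$, Jensen's inequality bounds its contribution by $\eta\ln(2^d/\eta)\le C\eps^2$. So an upload carries at most $C\eps^2$ nats about a record.

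\emph{Instance.} Take $\ell(\x;\xi)=\frac\mu2\|\x-G\xi/(\mu\sqrt d)\|^2$ for $\xi\in\{\mathbf 0\}\cup\{\pm1\}^d$, and put
\[
n'=\min\Bigl\{n,\Bigl\lceil\sqrt{d/(KM\eps^2)}\Bigr\rceil\Bigr\}.
\]
Draw $\Theta\in[-\frac12,\frac12]^d$ with density $\prod_l2\cos^2(\pi\Theta_l)$. A dataset consists of $n'$ independent sign vectors, each with independent coordinates and mean $\Theta$, and of $n-n'$ zeros.

Let $C_2$ be a large constant, and assume $\lambda\ge C_2G/n$. If $n'\ge C_2$, all devices share one dataset, and we put $N'=1$. Otherwise the datasets are independent given $\Theta$, and $N'=N$. The heterogeneity is $0$ in the first case and at most $n'G/n\le\lambda$ in the second. We have $\x^*=n'G\bar\xi/(n\mu\sqrt d)$, where $\bar\xi$ is the mean of the $N'n'$ sign vectors. Also $\E\|\bar\xi-\Theta\|^2\le d/(N'n')$.

\emph{Fisher information.} Fix $\Theta$ and let $\Pi$ be the transcript. Its score is $\sum_\xi\E[\mathbf s(\xi)\mid\Pi]$, where $\mathbf s(\xi)_l=(\xi_l-\Theta_l)/(1-\Theta_l^2)$. Distinct datasets remain independent given $\Pi$, so their contributions to the score are orthogonal. Sign vectors are $1$-sub-Gaussian, so the Donsker--Varadhan formula gives $\E\|\E[\xi\mid\Pi]-\Theta\|^2\le2I(\xi;\Pi)$. By Cauchy--Schwarz within each dataset, the trace of the Fisher information $\mathcal I$ satisfies
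\[
\operatorname{tr}\mathcal I\le4n'\sum_\xi I(\xi;\Pi)\le4n'\sum_\xi I(\xi;\Pi\mid\text{the other vectors})\le Cn'^2KM\eps^2 .
\]
The last step is the chain rule, since each of the $KM$ uploads involves $n'$ vectors.

The van Trees inequality \cite{gl} states that every estimator has $\E\|\hat\Theta-\Theta\|^2\ge d^2/(\E\operatorname{tr}\mathcal I+\mathcal J)$, where $\mathcal J$ is the trace of the Fisher information of the prior. Here $\mathcal J=4\pi^2d$, so
\[
\E\|\hat\Theta-\Theta\|^2\ge cd\min\{1,\,d/(n'^2KM\eps^2)\}.
\]
We check that this is at least $4d/(N'n')$. If $N'=1$, the minimum is at least $1/4$ and $n'\ge C_2$, which suffices for large $C_2$. If $N'=N$, then $n'<C_2\le n$, so the minimum equals its second entry. It is then at least $d/(C_2KNn')$, and $d\ge CK$ suffices.

By the triangle inequality, estimating $\bar\xi$ incurs at least a quarter of the same error. Multiplying by $n'^2G^2/(n^2\mu^2d)$ proves the theorem.\hfill\IEEEQED

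\end{document}
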